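# A Sharp Spectral Bound on the Min-Max Gap in SVM Batch Mode Active Learning

Claude

*Autonomous unpublished manuscript*

The min-max view of support vector machine (SVM) batch mode active learning scores a batch by the SVM objective under its worst labeling. The score is made tractable by exchanging the maximum over labels with the minimum over classifiers. This exchange is not exact, and it removes all preference for diverse batches. In this work, we determine how large the resulting gap can be. For every labeled set and every convex margin loss, the gap of a batch is at most the sum of the gaps that its principal components would have as single examples. For the hinge loss, this sum is an effective dimension of the kernel matrix. The bound is attained for every spectrum, and only by orthogonal batches. A deterministic rounding algorithm finds labels that certify the bound, and it is NP-hard to estimate the score more accurately by more than a constant factor. For the RBF kernel on a bounded domain, we show that the gap is bounded independently of the batch size, and we find its exact worst-case asymptotics under weak regularization.

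Categories and Subject Descriptors: I.2.6 [**Artificial Intelligence**]: Learning; G.1.6 [**Numerical Analysis**]: Optimization

General Terms: Algorithms, Theory

Additional Key Words and Phrases: batch mode active learning, support vector machines, duality gap, effective dimension, discrepancy

## 1. INTRODUCTION

Active learning reduces the cost of labeling by letting the learner choose its examples. In applications such as relevance feedback for image retrieval [Tong and Chang 2001], several examples are labeled in each round, so the learner must avoid choosing examples that repeat one another. Hoi et al. [2009] gave a principled criterion for this task. An adversary labels the batch, the SVM is retrained, and the learner selects the batch with the smallest resulting objective. To remove the exponentially many labelings, they exchange the maximum over labels with the minimum over classifiers, and their Theorem 2 states that the two selection problems are equivalent.

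The proof of that theorem treats the objective as concave in the labels, whereas it is convex in them, and the two problems do differ. Before the exchange, the classifier adapts to the labels, which is easy on a diverse batch and hard on a redundant one. After the exchange, it cannot adapt at all. This raises two questions. First, how much can the exchange alter the score of a batch with a given kernel spectrum? Second, can we efficiently find labels that come this close to the exchanged score? We call these the "*gap size problem*" and the "*label recovery problem*".

We solve both by a procedure termed **Spectral Label Rounding**. For the hinge loss with regularization parameter $\lambda$, and a batch whose kernel matrix has eigenvalues $\mu_1,\dots,\mu_k$, the gap is at most

$$\sum_{j:\,\mu_j\le\lambda}\frac{\mu_j}{2\lambda}+\sum_{j:\,\mu_j>\lambda}\Big(1-\frac{\lambda}{2\mu_j}\Big),\tag{1}$$

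whatever examples have already been labeled. No smaller function of the eigenvalues is a valid bound. The same result holds, with the appropriate scalar function, for every convex margin loss. A refinement controls all batches of a pool at once.

Section 2 discusses earlier work. Section 3 formulates the problem and presents the algorithm and the bound. Section 4 applies them to pools and to particular kernels, and Section 5 concludes. The proofs are in the appendices.

## 2. RELATED WORK

Early batch methods for SVMs added an explicit diversity term to the distance from the decision boundary [Brinker 2003]. The min-max view [Hoi et al. 2009] aims to derive such a term from a single objective, and it was later used to select representative examples [Huang et al. 2010]. Optimization over unknown labels also appears in max-min active learning [Karzand and Nowak 2019] and in label-flipping attacks [Xiao et al. 2015]. To our knowledge, the size of the gap created by the exchange has not been studied.

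This gap is the duality gap of a nonconvex problem with separable terms. General estimates for such gaps fall into two groups. *Rank bounds* rest on the Shapley–Folkman lemma [Aubin and Ekeland 1976; Udell and Boyd 2016; Dubois-Taine and d'Aspremont 2024]. For the hinge loss, they are of the order of the rank $r$ of the kernel matrix. *Second-moment bounds* [Starr 1969; Bonnans et al. 2022] are of the order of the sum of its $r$ largest diagonal entries, divided by $\lambda$. Askari et al. [2021] replace the rank by a numerical rank in sparse programs, at the price of a perturbation term. For the RBF kernel on distinct points, the rank and second-moment bounds both grow linearly with the batch size. Our Theorem 6 implies both of them in the present setting, and it stays bounded for this kernel on bounded domains.

Our technique belongs to discrepancy theory. Moving a fractional vector until a coordinate freezes goes back to Beck and Fiala [1981]. Larsen [2019] moves orthogonally to the leading eigenvectors, and comes within a logarithmic factor of the hereditary squared Euclidean discrepancy. Theorem 6 is an analogue of that guarantee. Signings with covariance controlled by a regularized inverse of the kernel matrix are constructed in [Harshaw et al. 2024; Ercan 2026]. All these methods round to full signs, which here gives bounds proportional to $1/\lambda$, whereas (1) stays bounded as $\lambda\to0$.

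The closest result is due to Ball and Prodromou [2009]. They prove that every central section of the cube $[-1,1]^k$ carries a probability measure whose second-moment matrix dominates the identity on the section's subspace. For the hinge loss with no labeled data, one can deduce from this the bound $\sum_j\min(1,\mu_j/2\lambda)$, which is within a factor $4/3$ of (1). Their theorem suggested our approach. The new ingredient is a freezing threshold that shrinks as the eigenvalues grow. With it we obtain the exact bound, for arbitrary losses and labeled sets.

## 3. THE MIN-MAX GAP

We first define the gap and show its effect on batch selection. We then reduce it to a rounding problem, solve that problem, and derive the spectral bound.

### 3.1 Preliminaries

Let $\kappa$ be a kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. Let $\mathcal L$ be a finite, possibly empty, set of labeled examples. Let $\mathcal S=\{\mathbf x_1,\dots,\mathbf x_k\}$ be a batch, in which different examples may have the same features. Its kernel matrix $K_{\mathcal S}$ has eigenvalues $\mu_1\ge\dots\ge\mu_k\ge0$. For a symmetric matrix $A$, we write $\mu_{\min}(A)$ for its smallest eigenvalue and $A_F$ for its principal submatrix on an index set $F$.

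A *convex margin loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ such that

$$\ell(z)\le\ell(-z)\ \text{ for } z\ge0,\qquad \ell_*:=\ell(0)-\inf\ell>0 .$$

The hinge, logistic, exponential and squared losses all qualify. These conditions force both one-sided derivatives at $0$ to be negative, and we put $a=-\ell'_-(0)>0$. For $\lambda>0$, the training objective is

$$g(f,\mathcal L)=\frac\lambda2\|f\|_{\mathcal H}^2+\sum_{(\mathbf x,y)\in\mathcal L}\ell(yf(\mathbf x)).$$

The *true score* and the *exchanged score* of the batch are

$$V(\mathcal L,\mathcal S)=\max_{\mathbf y\in\{\pm1\}^k}\ \min_{f\in\mathcal H}\ g(f,\mathcal L\cup(\mathcal S,\mathbf y)),\tag{2}$$

$$\hat V(\mathcal L,\mathcal S)=\min_{f\in\mathcal H}\ \max_{\mathbf y\in\{\pm1\}^k}\ g(f,\mathcal L\cup(\mathcal S,\mathbf y))=\min_{f\in\mathcal H}\Big(g(f,\mathcal L)+\sum_{j=1}^k\ell(-|f(\mathbf x_j)|)\Big).\tag{3}$$

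For the hinge loss, these are the objectives of problems (9) and (10) in [Hoi et al. 2009], the latter up to the constant $k$. Our object is the **min-max gap** $\Delta=\hat V-V\ge0$.

When $\mathcal L=\emptyset$, a single example with $\kappa(\mathbf x,\mathbf x)=\lambda s$ has gap

$$\phi(s)=\ell(0)-\min_{z\in\mathbb R}\Big(\ell(z)+\frac{z^2}{2s}\Big),\qquad\phi(0)=0.\tag{4}$$

For the hinge loss, $\phi(s)=s/2$ when $s\le1$, and $\phi(s)=1-1/(2s)$ when $s\ge1$.

### 3.2 The Effect of the Exchange on Batch Selection

A gap that was the same for all batches would be harmless. The following theorem shows that the gap carries all of the criterion's preference for diversity.

THEOREM 1.

*(1) Every batch $\mathcal S$ of size $k$ contains an example such that $k$ copies of it have exchanged score at most $\hat V(\mathcal L,\mathcal S)$.*

*(2) Take the hinge loss, $\lambda\le1$, an even $k$, and $\varepsilon>0$. There are a labeled set and a pool of unit vectors with the following property. The unique batch of size $k$ minimizing $\hat V$ consists of identical examples, and its true score exceeds the optimum by at least $k(1-\lambda/2)-\varepsilon$.*

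Appendix A contains the proof.

**Remark** The algorithms tested in [Hoi et al. 2009] minimize a further expression that has an explicit redundancy term. Theorem 1 concerns the derivation of those algorithms and does not call the experiments into question.

### 3.3 From the Gap to a Rounding Problem

Define the penalty

$$p(t)=\sup_{z\in\mathbb R}\big(\ell(0)-\ell(z)-tz\big),\qquad 0\le t\le a.\tag{5}$$

For the hinge loss, $a=1$ and $p(t)=1-t$. Given a positive semidefinite $m\times m$ matrix $A$ and a point $\boldsymbol\gamma^0\in[-a,a]^m$, define the *rounding cost*

$$E(\boldsymbol\gamma)=\sum_{i=1}^m p(|\gamma_i|)+\frac12(\boldsymbol\gamma-\boldsymbol\gamma^0)^\top A(\boldsymbol\gamma-\boldsymbol\gamma^0),\qquad\boldsymbol\gamma\in[-a,a]^m.\tag{6}$$

The first term charges for coordinates that have not committed to a sign. The second charges for moving in feature space.

THEOREM 2.

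*(1) The function $p$ is continuous and nonincreasing, $p(a)=0$, and $p(\sqrt u)$ is convex in $u$. The function $\phi$ is strictly increasing, tends to $\ell_*$, and satisfies*

$$\phi(s)=\min_{0\le t\le a}\Big(p(t)+\frac{st^2}2\Big).\tag{7}$$

*(2) Let $\hat f$ solve (3), let $Z=\{j:\hat f(\mathbf x_j)=0\}$, and let $A=(K_{\mathcal S})_Z/\lambda$. There is a multiplier vector $\boldsymbol\gamma^0\in[-a,a]^Z$ such that, for every $\boldsymbol\gamma\in[-a,a]^Z$, the labels*

$$y_j=-\operatorname{sign}\hat f(\mathbf x_j)\quad(j\notin Z),\qquad y_j=\operatorname{sign}\gamma_j\quad(j\in Z)\tag{8}$$

*satisfy $\min_f g(f,\mathcal L\cup(\mathcal S,\mathbf y))\ge\hat V(\mathcal L,\mathcal S)-E(\boldsymbol\gamma)$. Either label may be used where $\gamma_j=0$.*

The proof is in Appendix B. Taking $t=0$ and $t=a$ in (7) gives

$$\phi(s)\le\min(\ell_*,\,a^2s/2).\tag{9}$$

### 3.4 Spectral Label Rounding

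It remains to find a point of small rounding cost. Let $\tau(s)$ be the largest minimizer in (7). For the hinge loss, $\tau(s)=\min(1,1/s)$.

The algorithm in Fig. 1 keeps a set $F$ of free coordinates. It moves along the bottom eigenvector of $A_F$ and freezes a coordinate whose magnitude has reached $\tau(\mu_{\min}(A_F))$. As $F$ shrinks, moving becomes more expensive and this threshold falls.

---

**Algorithm 1** Spectral Label Rounding

INPUT: $A$, $\boldsymbol\gamma^0$, $p$ /* as in Eq. (6) */

OUTPUT: $\boldsymbol\gamma$ /* converted to labels by Eq. (8) */

PROCEDURE

1: $\boldsymbol\gamma\leftarrow\boldsymbol\gamma^0$; $F_m\leftarrow\{1,\dots,m\}$;

2: **for** $j=m,m-1,\dots,1$ **do**

3: &emsp; $s_j\leftarrow\mu_{\min}(A_{F_j})$;

4: &emsp; **if** $|\gamma_i|<\tau(s_j)$ for all $i\in F_j$ **then**

5: &emsp;&emsp; Let $\mathbf v$ be a unit eigenvector of $A_{F_j}$ for $s_j$, extended by zeros;

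6: &emsp;&emsp; Choose its sign so that $\mathbf v^\top\big(A(\boldsymbol\gamma-\boldsymbol\gamma^0)-s_j\boldsymbol\gamma\big)\le0$;

7: &emsp;&emsp; Move $\boldsymbol\gamma$ in direction $\mathbf v$ until $\max_{i\in F_j}|\gamma_i|=\tau(s_j)$;

8: &emsp; **end if**

9: &emsp; Pick $i\in F_j$ with $|\gamma_i|\ge\tau(s_j)$; $F_{j-1}\leftarrow F_j\setminus\{i\}$;

10: **end for**

11: **return** $\boldsymbol\gamma$.

END

---

Fig. 1. Rounding with a shrinking threshold. At most $m$ eigenvectors are computed.

THEOREM 3. *Let $p$ be any continuous nonincreasing function on $[0,a]$ such that $p(a)=0$ and $p(\sqrt u)$ is convex in $u$. Define $\phi$ by (7). For every $A\succeq0$ and every $\boldsymbol\gamma^0\in[-a,a]^m$, Algorithm 1 returns $\boldsymbol\gamma\in[-a,a]^m$ with*

$$E(\boldsymbol\gamma)\le\sum_{j=1}^m\phi\big(\mu_{\min}(A_{F_j})\big),$$

*where $F_1\subset\dots\subset F_m$ and $|F_j|=j$.*

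Appendix C gives the proof.

**Remark** Take $a=1$, $p(t)=(1-t^2)/2$ and $\boldsymbol\gamma^0=\mathbf 0$. With eigenvalue interlacing, Theorem 3 gives a point of the cube at which $\boldsymbol\gamma^\top(I-A)\boldsymbol\gamma$ is at least the sum of the positive eigenvalues of $I-A$. This is the special case that follows from [Ball and Prodromou 2009].

### 3.5 The Sharp Spectral Bound

Combining Theorems 2 and 3 gives our main result.

THEOREM 4. *For every convex margin loss, labeled set and batch,*

$$\Delta(\mathcal L,\mathcal S)\le\sum_{j=1}^k\phi(\mu_j/\lambda).\tag{10}$$

*The labels produced by Algorithm 1 and (8) have a retrained objective within this amount of $\hat V(\mathcal L,\mathcal S)$. Equality holds in (10) if $K_{\mathcal S}$ is diagonal and $\mathcal L=\emptyset$. If $K_{\mathcal S}$ is not diagonal, the inequality is strict for every $\mathcal L$.*

The proof is in Appendix D.

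**Remark I** For the squared loss $(1-z)^2$, the bound equals $\operatorname{tr}K_{\mathcal S}(K_{\mathcal S}+\frac\lambda2I)^{-1}$, the effective dimension of kernel regression [Zhang 2005]. For the hinge loss it is (1), which lies between $1/2$ and $9/8$ times $\operatorname{tr}K_{\mathcal S}(K_{\mathcal S}+\lambda I)^{-1}$.

**Remark II** Independent uniform labels do not certify (10). For the hinge loss, $\mathcal L=\emptyset$ and $k$ copies of a unit vector, the retrained objective is at most $k-|\sum_jy_j|+\lambda/2$. Such labels therefore lose order $\sqrt k$ on average, while the bound (10) is less than $1$.

Theorem 4 says that one convex program estimates the true score to within (10). The next theorem shows that, unless P = NP, no polynomial-time estimate improves on this guarantee by more than a constant factor.

THEOREM 5. *There is an absolute constant $c>0$ such that the following holds for the hinge loss, the linear kernel and every fixed $\lambda>0$. It is NP-hard to distinguish batches with $\Delta(\emptyset,\mathcal S)=0$ from batches with $\Delta(\emptyset,\mathcal S)\ge c\sum_j\phi(\mu_j/\lambda)>0$.*

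The proof, in Appendix E, reduces from set splitting, as Charikar et al. [2011] do for discrepancy.

## 4. APPLICATIONS TO POOLS AND KERNELS

### 4.1 Overview

An active learner compares many batches, so it needs a bound that holds for all of them. Let $\mathcal U$ be a finite or infinite pool with at least $k$ examples, on which $\kappa$ is bounded. Define

$$\Gamma_k=\sup_{\mathcal L}\ \sup_{\mathcal S\subseteq\mathcal U,\ |\mathcal S|\le k}\Delta(\mathcal L,\mathcal S).$$

If $\hat{\mathcal S}$ minimizes $\hat V$ among batches of size $k$, then every batch $\mathcal S$ of that size satisfies

$$V(\mathcal L,\hat{\mathcal S})\le\hat V(\mathcal L,\hat{\mathcal S})\le\hat V(\mathcal L,\mathcal S)\le V(\mathcal L,\mathcal S)+\Gamma_k .$$

Thus $\Gamma_k$ bounds the loss from selecting by the exchanged score. We estimate it in three cases.

### 4.2 Case I: An Arbitrary Pool

The eigenvalues of a batch grow when its examples are duplicated. Theorem 3 depends only on smallest eigenvalues of submatrices, which leads to the quantities

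$$\sigma_j=\sup_{\mathcal S\subseteq\mathcal U,\ |\mathcal S|=j}\mu_{\min}(K_{\mathcal S}).$$

THEOREM 6. *For every convex margin loss,*

$$\max_{j\le k}\ j\,\phi(\sigma_j/\lambda)\ \le\ \Gamma_k\ \le\ \sum_{j=1}^k\phi(\sigma_j/\lambda).\tag{11}$$

*The two sides differ by at most the factor $H_k=\sum_{j\le k}1/j$. For the hinge loss, there are two pools with $\lambda/(4j)\le\sigma_j\le\lambda/j$ for all $j\le k$, one attaining the upper bound with $\Gamma_k=H_k/2$ and the other attaining the lower bound with $\Gamma_k=1/2$.*

Appendix F contains the proof.

With $\mathcal U=\mathcal S$, the number $\sigma_j$ vanishes beyond the rank of $K_{\mathcal S}$ and is at most its $j$th largest diagonal entry. Hence (9) and (11) imply both the rank bound and the second-moment bound of Section 2. For a kernel with unit diagonal, (11) gives $\Gamma_k\le k\phi(1/\lambda)$, so the selection loss in Theorem 1 is the largest possible, up to $\varepsilon$.

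### 4.3 Case II: The RBF Kernel

For the kernel used in the retrieval experiments of [Hoi et al. 2009], the two sides of (11) meet asymptotically.

THEOREM 7. *Fix a convex margin loss, an RBF kernel $\kappa(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/\eta^2)$, and a bounded set $\mathcal U\subset\mathbb R^d$ with nonempty interior. Then $\Gamma_\infty=\sup_k\Gamma_k$ is finite for every $\lambda>0$, and as $\lambda\to0$,*

$$\Gamma_\infty=(1+o(1))\,\frac{\ell_*}{d!}\left(\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\right)^{d}.$$

The proof is in Appendix G. It uses the standard Taylor expansion of the kernel, which also governs its covering numbers [Kühn 2011].

The exchange is therefore accurate, per example, on very large batches from a bounded domain. On a small batch of well-separated examples, by contrast, the gap can be nearly the entire increase in the exchanged score.

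### 4.4 Case III: The Semi-Supervised Kernel

Hoi et al. [2009] replace a positive definite kernel matrix $K$ on the data by $\tilde K=(K^{-1}+M)^{-1}$, where $M$ is a graph Laplacian. Since $\tilde K\preceq K$, no $\sigma_j$ increases. The upper bound in Theorem 7 uses only upper bounds on the $\sigma_j$, so it also holds for the deformed RBF kernel, uniformly over all graphs and all finite data sets in $\mathcal U$.

The graph alone also controls the gap. Suppose that it is connected, with Laplacian eigenvalues $0=\nu_1<\nu_2\le\nu_3\le\cdots$. Since $\tilde K^{-1}\succeq M$, the $j$th largest eigenvalue of $\tilde K$ is at most $1/\nu_j$ for $j\ge2$. By interlacing, so is $\sigma_j$. Hence, for every base kernel,

$$\Gamma_k\le\ell_*+\sum_{j=2}^k\phi\Big(\frac1{\lambda\nu_j}\Big).$$

## 5. CONCLUSIONS

We determined the largest error that exchanging labels and classifiers can cause for a batch with a given kernel spectrum. It is the sum of the single-example gaps over the eigenvalues, and orthogonal batches are the only extremal ones. The proof gives an algorithm for recovering nearly worst-case labels, and it yields the exact worst-case asymptotics for the RBF kernel.

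The results have three limitations. First, they estimate the score of a batch but do not give an efficient method for finding the best batch. Second, for general pools the numbers $\sigma_j$ locate the gap only up to a harmonic factor. Third, the extremality of orthogonal batches does not extend to many classes. For the softmax loss with $C$ classes and $\mathcal L=\emptyset$, two identical nonzero examples have a gap tending to $2\log(C/2)$ as $\lambda\to0$. The orthogonal batch with the same spectrum has gap at most $\log C$, which is smaller when $C\ge5$. The sharp multiclass bound remains open.

## Appendix A: Proof of Theorem 1

PROOF. For part (1), let $\hat f$ solve (3), and choose $\mathbf x\in\mathcal S$ minimizing $\ell(-|\hat f(\mathbf x)|)$. Replacing every example by $\mathbf x$ does not increase the objective in (3) at $\hat f$, so it does not increase the minimum.

For part (2), use the linear kernel, orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{k+1}$, and $\mathcal L=\{(\mathbf e_0,+1)\}$. The pool is $\mathcal S_1\cup\mathcal S_2$, where $\mathcal S_1$ consists of $k$ copies of $\mathbf e_{k+1}$ and, for some $0<\delta<1$,

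$$\mathcal S_2=\{\sqrt{1-\delta^2}\,\mathbf e_j+\delta\mathbf e_0:1\le j\le k\}.$$

Since $\lambda\le1$, the unique minimizer of $g(\cdot,\mathcal L)$ is $f=\mathbf e_0$, with value $\lambda/2$. Thus every batch of size $k$ has $\hat V\ge k+\lambda/2$, with equality exactly when it is orthogonal to $\mathbf e_0$. So $\mathcal S_1$ is the unique minimizer of $\hat V$.

Labeling half of $\mathcal S_1$ with each sign, and using $\ell(z)+\ell(-z)\ge2$, gives $V(\mathcal L,\mathcal S_1)=k+\lambda/2$. For any labeling of $\mathcal S_2$, the classifier $f=\mathbf e_0+\sum_j(y_j-\delta)(1-\delta^2)^{-1/2}\mathbf e_j$ has zero hinge loss. Therefore

$$V(\mathcal L,\mathcal S_2)\le\frac\lambda2\Big(1+k\,\frac{1+\delta}{1-\delta}\Big).$$

Taking $\delta$ small proves the claim. □

## Appendix B: Proof of Theorem 2

PROOF. We begin with part (1). As a supremum of affine functions, $p$ is convex and lower semicontinuous. Taking $z=0$ shows that $p\ge0$. We have $p(0)=\ell_*$, and $p(a)=0$ because $\ell(z)\ge\ell(0)-az$. Hence $p$ is finite, continuous and nonincreasing on $[0,a]$. A convex nonincreasing function of a concave function is convex, so $p(\sqrt u)$ is convex.

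Both sides of (7) vanish at $s=0$. For $s>0$, any $z$, and any $t\in[0,a]$,

$$\ell(0)-\ell(z)-\frac{z^2}{2s}\le p(t)+tz-\frac{z^2}{2s}\le p(t)+\frac{st^2}2 .$$

Let $z_s$ be the minimizer in (4). It is positive because $\ell'_+(0)<0$, and it satisfies $-z_s/s\in\partial\ell(z_s)$. Monotonicity of subgradients gives $z_s/s\le a$. Both inequalities above are equalities at $z=z_s$ and $t=z_s/s$, which proves (7).

Since $z_s>0$, we have $\phi(s)>0$. Substituting $z_s$ in (4) at any $s'>s$ gives $\phi(s')>\phi(s)$. The limit $\ell_*$ is immediate from (4).

We turn to part (2). The function $\bar\ell(z)=\ell(-|z|)=\max(\ell(z),\ell(-z))$ is convex, with $\partial\bar\ell(0)=[-a,a]$. Using the labels (8) outside $Z$, put

$$R(f)=g(f,\mathcal L)+\sum_{j\notin Z}\ell(y_jf(\mathbf x_j)).$$

Near $\hat f$, the convex function $R(f)+\sum_{j\in Z}\bar\ell(f(\mathbf x_j))$ coincides with the objective in (3). So $\hat f$ minimizes it, and $\hat V=R(\hat f)+|Z|\ell(0)$.

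All terms are continuous, so the subdifferential sum rule gives $\boldsymbol\gamma^0\in[-a,a]^Z$ with $\sum_{j\in Z}\gamma_j^0\Phi(\mathbf x_j)\in\partial R(\hat f)$. Since $R$ is $\lambda$-strongly convex and $\hat f(\mathbf x_j)=0$ for $j\in Z$,

$$R(f)\ge R(\hat f)+\sum_{j\in Z}\gamma_j^0f(\mathbf x_j)+\frac\lambda2\|f-\hat f\|^2 .$$

For $j\in Z$, definition (5) and the identity $|\gamma_j|y_j=\gamma_j$ give

$$\ell(y_jf(\mathbf x_j))\ge\ell(0)-p(|\gamma_j|)-\gamma_jf(\mathbf x_j).$$

Put $w=\sum_{j\in Z}(\gamma_j-\gamma_j^0)\Phi(\mathbf x_j)$, which is orthogonal to $\hat f$. Adding the inequalities yields

$$g(f,\mathcal L\cup(\mathcal S,\mathbf y))\ge\hat V-\sum_{j\in Z}p(|\gamma_j|)-\langle w,f-\hat f\rangle+\frac\lambda2\|f-\hat f\|^2 .$$

The last two terms sum to at least $-\|w\|^2/(2\lambda)=-\frac12(\boldsymbol\gamma-\boldsymbol\gamma^0)^\top A(\boldsymbol\gamma-\boldsymbol\gamma^0)$. □

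## Appendix C: Proof of Theorem 3

PROOF. First, we record two properties of the threshold. The function $q_s(t)=p(t)+st^2/2$ is convex in $t^2$, so it is nonincreasing on $[0,\tau(s)]$. For $s<s'$, adding $q_s(\tau(s))\le q_s(\tau(s'))$ and $q_{s'}(\tau(s'))\le q_{s'}(\tau(s))$ gives $\tau(s')\le\tau(s)$. Note also that $\tau(0)=a$, $\phi(0)=0$, and $\phi$ is nondecreasing.

Second, we introduce the penalty gradually. Define

$$p_s(u)=\begin{cases}\phi(s)-su^2/2,&|u|\le\tau(s),\\ p(|u|),&\tau(s)\le|u|\le a.\end{cases}$$

This is a proximal hull in the sense of [Rockafellar and Wets 1998], although we use only the formula. The two cases agree at $|u|=\tau(s)$, and $p_0\equiv0$. We claim that, for $s\le s'$,

$$p_{s'}(u)-p_s(u)\le\phi(s')-\phi(s),\qquad\text{and}\qquad p_{s'}(u)=p_s(u)\ \text{ if }|u|\ge\tau(s).\tag{12}$$

There are three cases.

- If $|u|\ge\tau(s)$, both penalties equal $p(|u|)$.
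- If $|u|\le\tau(s')$, their difference is $\phi(s')-\phi(s)-(s'-s)u^2/2$.
- If $\tau(s')\le|u|\le\tau(s)$, their difference is
$$q_s(|u|)-\phi(s)\le q_s(\tau(s'))-\phi(s)\le q_{s'}(\tau(s'))-\phi(s)=\phi(s')-\phi(s).$$

This proves (12).

Third, we follow the potential

$$E_s(\boldsymbol\gamma)=\sum_{i=1}^mp_s(\gamma_i)+\frac12(\boldsymbol\gamma-\boldsymbol\gamma^0)^\top A(\boldsymbol\gamma-\boldsymbol\gamma^0)$$

through the algorithm. Put $s_{m+1}=0$, so that initially $E_{s_{m+1}}(\boldsymbol\gamma^0)=0$. The sets $F_j$ are nested, and hence $0=s_{m+1}\le s_m\le\dots\le s_1$. A frozen coordinate never changes again, and the thresholds do not increase. So at the start of iteration $j$, every $i\notin F_j$ has $|\gamma_i|\ge\tau(s_{j+1})$. By (12), raising the parameter affects only the $j$ free coordinates:

$$E_{s_j}(\boldsymbol\gamma)\le E_{s_{j+1}}(\boldsymbol\gamma)+j\big(\phi(s_j)-\phi(s_{j+1})\big).\tag{13}$$

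During a move in line 7, all free coordinates stay in $[-\tau(s_j),\tau(s_j)]$, where $p_{s_j}$ is quadratic. In particular, $\boldsymbol\gamma$ stays in $[-a,a]^m$. A move of length $\theta\ge0$ changes $E_{s_j}$ by

$$\theta\,\mathbf v^\top\big(A(\boldsymbol\gamma-\boldsymbol\gamma^0)-s_j\boldsymbol\gamma\big)+\frac{\theta^2}2\big(\mathbf v^\top A\mathbf v-s_j\big).$$

The second term is zero by line 5, and the first is nonpositive by line 6. So the move does not increase the potential.

Finally, the output satisfies $|\gamma_i|\ge\tau(s_1)$ for all $i$, so $E(\boldsymbol\gamma)=E_{s_1}(\boldsymbol\gamma)$. Summing (13) gives

$$E(\boldsymbol\gamma)\le\sum_{j=1}^mj\big(\phi(s_j)-\phi(s_{j+1})\big)=\sum_{j=1}^m\phi(s_j).\qquad\square$$

## Appendix D: Proof of Theorem 4

PROOF. Apply Theorem 3 to the matrix and multipliers of Theorem 2, with $m=|Z|$. The number $\lambda s_j$ is the smallest eigenvalue of a $j\times j$ principal submatrix of $K_{\mathcal S}$. By Cauchy interlacing, it is at most $\mu_j$. The resulting labels therefore satisfy

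$$\Delta\le\hat V-\min_fg(f,\mathcal L\cup(\mathcal S,\mathbf y))\le\sum_{j=1}^m\phi(s_j)\le\sum_{j=1}^k\phi(\mu_j/\lambda).\tag{14}$$

Next, let $\mathcal L=\emptyset$. Since $\ell(-|z|)\ge\ell(0)$, the function $f=0$ solves (3), and $\hat V=k\ell(0)$. If $K_{\mathcal S}$ is diagonal, the feature vectors are orthogonal and the minimization in (2) separates. For every labeling, example $j$ contributes $\ell(0)-\phi(\kappa(\mathbf x_j,\mathbf x_j)/\lambda)$. This gives equality in (10).

Conversely, suppose that equality holds for some $\mathcal L$. Since $\phi$ is strictly increasing, (14) forces $\lambda s_j=\mu_j$ for $j\le m$, and $\mu_j=0$ for $j>m$. Renumber the examples so that $F_j=\{1,\dots,j\}$.

Assume inductively, for some $j\le m$, that $K_{\mathcal S}=\operatorname{diag}(\mu_1,\dots,\mu_{j-1})\oplus K'$. The largest eigenvalue of $K'$ is $\mu_j$. Its first diagonal entry is at least $\mu_{\min}((K_{\mathcal S})_{F_j})=\mu_j$. The first coordinate vector thus maximizes the Rayleigh quotient of $K'$ and is an eigenvector for $\mu_j$, which completes the inductive step. After $m$ steps, the remaining block has only zero eigenvalues. Hence $K_{\mathcal S}$ is diagonal. □

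## Appendix E: Proof of Theorem 5

PROOF. We use the following result of Spielman and Zhang [2022, Lemma 3.2], which builds on [Guruswami 2004]. Consider four-element sets $T_1,\dots,T_n\subseteq\{1,\dots,k\}$, with each element in at most three sets. There is a constant $\delta>0$ for which it is NP-hard to distinguish the following cases:

(a) some $\mathbf y\in\{\pm1\}^k$ has $\sum_{j\in T_i}y_j=0$ for every $i$;

(b) for every $\mathbf y\in\{\pm1\}^k$, at least $\delta n$ of these sums are nonzero.

Let $\mathbf x_j\in\{0,1\}^n$ indicate the sets containing $j$. Then $\hat V=k$, and the sums above are the entries of $\mathbf w=\sum_jy_j\mathbf x_j$.

In case (a), choose $\mathbf y$ with $\mathbf w=\mathbf 0$. Every $f$ then has total hinge loss at least $k-\langle f,\mathbf w\rangle=k$, so $\Delta=0$.

In case (b), fix any $\mathbf y$. The vector $\mathbf w$ has $n'\ge\delta n$ nonzero entries, each of magnitude at least $2$. Put $\theta=\min(1/3,2/\lambda)$. Let $f_i=\theta\operatorname{sign}w_i$ on these entries and $f_i=0$ elsewhere. Then $|f(\mathbf x_j)|\le1$ for all $j$, so the objective equals

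$$\frac{\lambda\theta^2n'}2+k-\theta\|\mathbf w\|_1\le k-\theta n'.$$

Thus $\Delta\ge\delta\theta n$. The kernel matrix has rank at most $n$ and trace $4n$, so (9) gives $\sum_j\phi(\mu_j/\lambda)\le n\min(1,2/\lambda)\le3\theta n$. We may take $c=\delta/3$. □

## Appendix F: Proof of Theorem 6

PROOF. The upper bound follows from (14), because $\lambda s_j\le\sigma_j$.

For the lower bound, let $|\mathcal S|=j$ and $\sigma=\mu_{\min}(K_{\mathcal S})>0$. For any labeling $\mathbf y$ and any $z$, the minimum-norm function with $f(\mathbf x_i)=zy_i$ has $\|f\|^2=z^2\mathbf y^\top K_{\mathcal S}^{-1}\mathbf y\le jz^2/\sigma$. Hence

$$V(\emptyset,\mathcal S)\le j\min_z\Big(\ell(z)+\frac{\lambda z^2}{2\sigma}\Big)=j\ell(0)-j\phi(\sigma/\lambda).$$

Since $\hat V(\emptyset,\mathcal S)=j\ell(0)$ and $\phi$ is continuous by (7), taking the supremum over $\mathcal S$ proves the lower bound. The $j$th term on the right of (11) is at most $1/j$ times the left side, which gives the factor $H_k$.

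For the first example, take $k$ orthogonal vectors with squared norms $\lambda,\lambda/2,\dots,\lambda/k$. Then $\sigma_j=\lambda/j$, and Theorem 4 together with (11) gives $\Gamma_k=H_k/2$.

For the second, take $\mathcal U=[0,1]$ and $\kappa(x,x')=\lambda\min(x,x')$. For points $x_1\le\dots\le x_j$, with $x_0=0$,

$$\mathbf v^\top K_{\mathcal S}\mathbf v=\lambda\sum_{r=1}^j(x_r-x_{r-1})\,t_r^2,\qquad t_r=\sum_{i\ge r}v_i.\tag{15}$$

Some increment $x_r-x_{r-1}$ is at most $1/j$. The vector with this $t_r$ equal to $1$ and all other tail sums zero has norm at least $1$, so $\sigma_j\le\lambda/j$. For $x_r=r/j$, the inequality $\|\mathbf v\|^2\le4\sum_rt_r^2$ gives $\sigma_j\ge\lambda/(4j)$. Since $\sigma_1=\lambda$, the left side of (11) equals $1/2$.

Now take any $\boldsymbol\gamma^0$ from Theorem 2. Working down from the largest point indexed by $Z$, choose $\gamma_i\in\{\pm1\}$ so that all tail sums of $\boldsymbol\gamma-\boldsymbol\gamma^0$ lie in $[-1,1]$. This is possible because a number in $[-2,2]$ can be brought into $[-1,1]$ by adding $1$ or $-1$. As $p(1)=0$, (15) gives $E(\boldsymbol\gamma)\le1/2$. Therefore $\Gamma_k=1/2$. □

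## Appendix G: Proof of Theorem 7

PROOF. After scaling and translating, we may assume that $\eta^2=2$, that $[0,b]^d\subseteq\mathcal U$ for some $b>0$, and that $\|\mathbf x\|\le\rho$ on $\mathcal U$. The kernel has the feature map

$$\Phi(\mathbf x)=\Big(e^{-\|\mathbf x\|^2/2}\,\mathbf x^\alpha/\sqrt{\alpha!}\Big)_{\alpha\in\mathbb N^d}.$$

There are $N_r=\binom{r-1+d}{d}$ coordinates of degree less than $r$. Write $\Lambda=\log(1/\lambda)$, and fix $0<\varepsilon<1$.

First, we prove the upper bound. The coordinates of $\Phi(\mathbf x)$ of degree at least $r$ have total squared norm

$$e^{-\|\mathbf x\|^2}\sum_{n\ge r}\frac{\|\mathbf x\|^{2n}}{n!}\le\frac{\rho^{2r}}{r!}.$$

Given $j>N_r$ points, there is a unit vector $\mathbf v$ for which $\sum_iv_i\Phi(\mathbf x_i)$ vanishes in all degrees less than $r$. The Cauchy–Schwarz inequality then gives $\sigma_j\le j\rho^{2r}/r!$.

Group the indices into ranges $N_r<j\le N_{r+1}$, and use $N_{r+1}\le(d+1)^r$. With $B=(d+1)^2\rho^2$, we obtain for every $m\ge1$

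$$\sum_{j>N_m}\sigma_j\le\sum_{r\ge m}\frac{B^r}{r!}\le\frac{e^BB^m}{m!}.$$

By (9) and (11),

$$\Gamma_\infty\le\ell_*N_m+\frac{a^2e^BB^m}{2\lambda\,m!}<\infty.$$

For $m=\lceil(1+\varepsilon)\Lambda/\log\Lambda\rceil$, we have $\log m!=(1+\varepsilon+o(1))\Lambda$, so the second term tends to zero. Thus

$$\Gamma_\infty\le\big((1+\varepsilon)^d+o(1)\big)\frac{\ell_*}{d!}\Big(\frac\Lambda{\log\Lambda}\Big)^d.$$

Second, we prove the lower bound. For $m\ge1$, let $\mathcal S$ consist of the $N=N_{m+1}$ points $\mathbf x_\beta=b\beta/m$, where $\beta\in\mathbb N^d$ and $|\beta|\le m$. Put $u_i=mx_i/b$ for $1\le i\le d$, and put $u_0=m-\sum_{i\ge1}u_i$ and $\beta_0=m-|\beta|$. The polynomial

$$P_\beta(\mathbf x)=\prod_{i=0}^d\binom{u_i}{\beta_i}=\sum_{|\alpha|\le m}c_{\beta,\alpha}\mathbf x^\alpha$$

equals $1$ at $\mathbf x_\beta$ and $0$ at the other points of $\mathcal S$.

This polynomial is a product of $m$ affine factors, divided by $\prod_i\beta_i!$. The absolute values of the coefficients of each factor sum to at most $m(1+d/b)$. Using $m!/\prod_i\beta_i!\le(d+1)^m$ and $m^m\le e^mm!$, we get

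$$\sum_\alpha|c_{\beta,\alpha}|\le D^m,\qquad D=e(d+1)(1+d/b).$$

Let $h_\beta$ be the vector with coordinates $e^{\|\mathbf x_\beta\|^2/2}c_{\beta,\alpha}\sqrt{\alpha!}$. Then $\langle h_\beta,\Phi(\mathbf x_{\beta'})\rangle$ is $1$ for $\beta'=\beta$ and $0$ otherwise, and $\|h_\beta\|^2\le e^{b^2}D^{2m}m!$. Every $\mathbf v\in\mathbb R^N$ satisfies $v_\beta=\langle h_\beta,\sum_{\beta'}v_{\beta'}\Phi(\mathbf x_{\beta'})\rangle$, and so

$$\|\mathbf v\|^2\le Ne^{b^2}D^{2m}m!\ \mathbf v^\top K_{\mathcal S}\mathbf v .$$

Hence $\sigma_N\ge(Ne^{b^2}D^{2m}m!)^{-1}$. For $m=\lfloor(1-\varepsilon)\Lambda/\log\Lambda\rfloor$, it follows that $\sigma_N/\lambda\to\infty$. Then (11) gives

$$\Gamma_\infty\ge N\phi(\sigma_N/\lambda)=\big((1-\varepsilon)^d+o(1)\big)\frac{\ell_*}{d!}\Big(\frac\Lambda{\log\Lambda}\Big)^d.$$

Letting $\varepsilon\to0$ completes the proof. □
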